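# The Power of a Single $p$-Value in Multiple Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Changing one $p$-value changes at most one decision of the Bonferroni method, but it can change all $n$ decisions of the Benjamini–Hochberg (BH) method. We ask whether such avalanches are a necessary cost of controlling the false discovery rate (FDR) with the power of BH, and we show that they are not. We introduce $\mathrm{Park}_{\mathrm{BH}}$, a deterministic procedure whose discoveries always lie between those of BH at levels $(1-\varepsilon)\alpha$ and $\alpha$. It controls the FDR at level $\alpha$ for independent uniform nulls, and changing one $p$-value alters at most $160/\varepsilon^2$ of its decisions, for every $n$. A batched variant handles all super-uniform nulls, at a constant-factor cost in the level. Such procedures must sometimes skip a $p$-value in favor of a larger one: among deterministic procedures that reject the smallest $p$-values, the best possible bound has order $\sqrt n$.

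## 1 Introduction

A scientist who reports a list of discoveries would like most of them to be true. She would also like the list to survive the correction of a single test. The first wish is formalized by the *false discovery rate* (FDR) [1]. The second is a question of stability.

The two standard methods sit at opposite extremes. Bonferroni treats each $p$-value separately, so it is stable, but it misses weak signals. The Benjamini–Hochberg (BH) method finds them by letting discoveries support each other, and so the whole list can depend on one $p$-value. Suppose that $n-1$ of the $p$-values equal $\alpha$. BH at level $\alpha$ rejects nothing if the last one equals one, and everything if it equals zero.

This effect has a concrete cost in the online batch testing framework of Zrnic, Jiang, Ramdas and Jordan [13]. Their algorithms charge a batch according to $R^+$, the largest number of rejections obtainable by "hallucinating" one $p$-value to be zero. They note that $R^+$ can be the whole batch when the actual number of rejections $R$ is zero, and they offer $R^+\approx R+1$ as a heuristic for typical data. We ask whether a different procedure can turn the heuristic into a guarantee:

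> Can an FDR procedure with the power of BH keep $R^+-R$ bounded by a constant, on all inputs and for all $n$?

A first attempt is to smooth BH, so that its list grows gradually as evidence accumulates. This fails. When there are many weak signals, the very smallest $p$-values can all be null, and a partly grown list is then entirely false. The obstacle applies to every *cutoff procedure*, meaning one that rejects some number of the smallest $p$-values. This class includes BH, Storey's version of BH [12], and all step-up and step-down methods.

The answer is nevertheless yes, and the constant bounds the number of changed decisions as well as the change in $R$. Our procedure grows its list downward from the BH threshold, using a parking process. The table summarizes our results for procedures that control the FDR at level $\alpha\le1/2$ and contain the BH discoveries at a fixed lower level.

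| | Decisions one $p$-value can change | Worst-case standard deviation of $R$ under independence |
|---|---|---|
| BH | $n$ | $\Theta(n)$ |
| Best deterministic cutoff procedure | $\Theta(\sqrt n)$ | $\Theta(n)$ |
| $\mathrm{Park}_{\mathrm{BH}}$ | $O(1)$ | $O(\sqrt n)$ |

### 1.1 Outline

Section 2 gives definitions and the main idea. Section 3 introduces $\mathrm{Park}_{\mathrm{BH}}$, states its guarantees, and shows that some loss in the level is unavoidable. Section 4 uses batching to cover all super-uniform nulls. Section 5 treats cutoff procedures, and Section 6 discusses what remains open. Related work and all proofs are in the Appendix.

## 2 Preliminaries

We test $n$ hypotheses with $p$-values $\mathbf P=(P_1,\dots,P_n)$, and $\mathcal H^0\subseteq[n]$ indexes the nulls. A procedure returns a set $\mathcal R(\mathbf P)\subseteq[n]$. It is deterministic unless we say otherwise. We write
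$$R=|\mathcal R|,\qquad V=|\mathcal R\cap\mathcal H^0|,\qquad \mathrm{FDP}=\frac{V}{R\vee1},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}].$$
Throughout, the null $p$-values are independent of each other and of the non-nulls. They are also *super-uniform*: $\mathbb P\{P_i\le u\}\le u$ for all $u\in[0,1]$.

The set $\mathrm{BH}_\alpha$ consists of the hypotheses with the $R_\alpha$ smallest $p$-values, where $R_\alpha=\max\{k:P_{(k)}\le\alpha k/n\}$ and $\max\emptyset=0$. Under our assumptions its FDR is at most $\alpha|\mathcal H^0|/n$ [1, 2].

**Definition 1.** The *sensitivity* and the *count sensitivity* of a procedure are
$$\Delta=\max|\mathcal R(\mathbf P)\,\triangle\,\mathcal R(\mathbf P')|,\qquad \Delta_\#=\max|R(\mathbf P)-R(\mathbf P')|,$$
where the maxima are over all pairs of inputs that differ in one coordinate.

We always have $R^+-R\le\Delta_\#\le\Delta$. Call a procedure *monotone* if $R$ is non-increasing in each $p$-value. For such a procedure, $\Delta_\#$ is exactly the worst case of $R^+-R$.

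We use the Efron–Stein inequality [3, Theorem 3.1 and Corollary 3.2]. If all coordinates of $\mathbf P$ are independent, and $\mathbf P^{(i)}$ is obtained by resampling $P_i$, then
$$\operatorname{Var}f(\mathbf P)\le\frac12\sum_i\mathbb E\big[(f(\mathbf P)-f(\mathbf P^{(i)}))^2\big].$$
If one coordinate can change $f$ by at most $L$, then also $\operatorname{Var}f(\mathbf P)\le nL^2/4$.

### 2.1 Algorithms via Repeated Hallucination

This subsection is informal, and the proofs do not rely on it.

Divide $[0,\alpha]$ into $n$ equal *slots*. With uniform nulls, each slot holds at most $\alpha$ nulls on average. Following Storey [12], we can therefore afford to reject any region that contains as many $p$-values as slots. The region need not begin at zero. If BH makes many rejections but only barely, then intervals ending at its threshold are nearly this dense. A short list can be drawn from there.

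The difficulty is that the threshold itself can jump. We therefore consider many thresholds together: those that BH would use after gaining or losing $0,1,2,\dots$ hallucinated zeros. To a threshold above it, a new $p$-value looks exactly like one more zero. So each threshold either stays put or takes over the position of its neighbor. Although individual thresholds move far, the *collection* changes in only a few places. We attach a fixed number of rejections to each member of this collection.

## 3 Stable FDR Control via $\mathrm{Park}_{\mathrm{BH}}$

Both of our procedures convert the $p$-values to slots $x_i\in\{0,1,2,\dots\}\cup\{\infty\}$ and then apply the same rule. Slot $0$ is used only in the analysis.

Rank the hypotheses by slot, breaking ties by index, so that $x_{(1)}\le\dots\le x_{(n)}$. Fix an integer $m\ge2$, and define
$$g_1(t)=t,\qquad g_2(t)=t-\lfloor t/m\rfloor=\lceil(1-1/m)t\rceil .$$
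For a *family* $f\in\{1,2\}$ and an integer *shift* $\ell$, let
$$k_f(\ell)=\max\{k\in[n]:x_{(k)}\le g_f(k+\ell)\}.$$
This is the step-up count for the critical values $g_f$, with $\ell$ hallucinated zeros. It is non-decreasing in $\ell$.

We view the ranks $1,\dots,n$ as parking spaces. A car that starts at rank $k$ takes the highest free rank that is at most $k$, and it leaves if there is none. The final set of occupied ranks does not depend on the order of the cars.

> **Algorithm 1: The parking rule $A(x)$**
>
> **Input:** slots $x_1,\dots,x_n$ and an integer $m\ge2$.
>
> 1. Set $K=k_1(0)$ and $d=\max\{\ell\ge0:k_1(-\ell)\ge m\ell\}$.
> 2. For each $\ell=-d,\dots,0$, start $m$ cars at rank $k_1(\ell)$.
> 3. For each $\ell=0,\dots,d$, start $2m$ cars at rank $k_2(\ell)$.
> 4. Start $c=m(5m+1)$ *reserve* cars at rank $K$.
>
> **Output:** the set $A(x)$ of hypotheses whose ranks are occupied.

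Step 2 grows the list gradually with the margin $d$. Step 3 fills in everything that a slightly stricter BH would reject. Step 4 ensures that a partial list is long enough for a change of order $m$ to be negligible in the denominator of the FDP. The rule needs one sort and a few linear passes. We write
$$\kappa_m=\Big(1+\frac1m\Big)\Big(1+\frac2m\Big),\qquad D_m=10m^2+20m+4 .$$

**Definition 2** ($\mathrm{Park}_{\mathrm{BH}}$)**.** Given $\alpha,\varepsilon\in(0,1)$, set $m=\lceil4/\varepsilon\rceil-2$ and $a=\alpha/\kappa_m$. Let $x_i=\lceil nP_i/a\rceil\vee1$ if $P_i\le a$, and $x_i=\infty$ otherwise. The $\mathrm{Park}_{\mathrm{BH}}$ procedure rejects $A(x)$.

**Theorem 1.** *For every $n$ and every input, $\mathrm{Park}_{\mathrm{BH}}$ satisfies*
$$\mathrm{BH}_{(1-\varepsilon)\alpha}\subseteq\mathcal R\subseteq\mathrm{BH}_\alpha,$$
*and its sensitivity is $\Delta\le D_m\le160/\varepsilon^2$. If each null $p$-value has density at most one on $[0,\alpha]$, then $\mathrm{FDR}\le\alpha|\mathcal H^0|/n$.*

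The density condition covers uniform nulls. For $\alpha\le1/2$, it also covers the conservative nulls of one-sided Gaussian tests. The FDR bound does not follow from the inclusions, since a subset of $\mathrm{BH}_\alpha$ may consist of its false discoveries.

Bounded sensitivity has two distributional consequences.

**Corollary 1.** *If all $p$-values are independent, then for each fixed $I\subseteq[n]$, $\mathrm{Park}_{\mathrm{BH}}$ satisfies*
$$\operatorname{Var}|\mathcal R\cap I|\le D_m^2\,\mathbb E[R_\alpha].$$
*Under the density condition of Theorem 1, it also satisfies $\mathbb E[V]\le\alpha(\mathbb E[R]+D_m)$.*

The first bound applies to the numbers of true, false and total discoveries. The second is a guarantee of modified FDR (mFDR) type. It can be summed over batches tested at a common level, whatever the dependence between the batches.

Some gap between the two levels in Theorem 1 is necessary. If only the count matters and randomization is allowed, we can determine the gap exactly. For a randomized procedure, conditions on $R$ and $\Delta_\#$ are required to hold for each value of the seed.

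**Proposition 1.** *Let $0<\beta\le\alpha<1$, and let $L\ge1$ be an integer. Randomized procedures with $\mathrm{FDR}\le\alpha$, $R\ge R_\beta$ and $\Delta_\#\le L$ exist for all $n$ if and only if*
$$\beta\le\alpha(1-1/L).$$
*The condition remains necessary if FDR control is required only for uniform nulls.*

Thus the sensitivity in Theorem 1 cannot be brought below $1/\varepsilon$. Also, no monotone FDR procedure satisfies $R^+\le R+1$ and $R\ge R_\beta$ for all $n$, however small $\beta>0$ is.

## 4 Stable FDR Control via Batching

Super-uniform nulls can pile up in a single slot, so the slots of Definition 2 no longer suffice. We obtain new slots from batches. A Bonferroni test of a batch at level $a$ passes at most $a$ nulls on average, and this is the property that a slot needs.

For each depth $h=0,1,\dots,\lceil\log_2n\rceil$, fix a partition of $[n]$ into $2^h$ batches of size at most $b_h=\lceil n/2^h\rceil$. Empty batches are allowed. Label the batches at depth $h$ by $2^h,\dots,2^{h+1}-1$.

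**Definition 3** ($\mathrm{Park}_{\mathrm{Batch}}$)**.** Given $\alpha\in(0,1)$ and $m\ge2$, set $a=\alpha/(\kappa_m+\alpha)$. If $P_i>a$, let $x_i=\infty$. Otherwise, let $x_i$ be the label of the batch containing $i$ at the smallest depth $h$ with $P_i\le a/b_h$. The $\mathrm{Park}_{\mathrm{Batch}}$ procedure rejects $A(x)$.

**Theorem 2.** *For all super-uniform nulls, $\mathrm{Park}_{\mathrm{Batch}}$ has $\mathrm{FDR}\le\alpha$. Its sensitivity is at most $D_m$, and on every input*
$$\mathrm{BH}_\beta\subseteq\mathcal R\subseteq\mathrm{BH}_\alpha,\qquad\text{where }\beta=\frac{m-1}{5m-1}\,a .$$

For example, if $\alpha\le1/2$ and $m=10$, then the procedure contains $\mathrm{BH}_{\alpha/10}$ and has $\Delta\le1204$ for all $n$.

## 5 Instability of Cutoff Procedures

**Definition 4.** A *cutoff procedure* is one for which $j\in\mathcal R$ and $P_i<P_j$ imply $i\in\mathcal R$.

The next result shows that Theorems 1 and 2 cannot be achieved within this class. It assumes neither symmetry nor monotonicity.

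**Theorem 3.** *Let $0<\beta\le\alpha\le1/2$ and $\beta n\ge100$. Suppose that a possibly randomized cutoff procedure satisfies $R\ge R_\beta$, and has $\mathrm{FDR}\le\alpha$ whenever the $p$-values are independent and the nulls are uniform. Then, under one such distribution,*
$$\sqrt{\operatorname{Var}R}\ \ge\ \beta n/32 .$$
*If the procedure is deterministic, then $\Delta_\#\ge\beta\sqrt n/16$.*

The order $\sqrt n$ is attained. The list must grow fast enough that the fluctuations of the nulls rarely leave it partly grown.

**Theorem 4.** *Let $0<\beta<\alpha\le1/2$ and $L=\lceil72\sqrt n/(\alpha-\beta)^2\rceil$. Define*
$$N(s)=|\{i:P_i\le\beta s/n\}|,\qquad \Phi(s)=N(s)-L\,(s-N(s))_+,\qquad \rho=\max_{s\in\{0,\dots,n\}}\Phi(s).$$
*If $\rho\ge L$, reject the $\rho$ smallest $p$-values, breaking ties by index. Otherwise, reject $\mathrm{BH}_\beta$. This monotone cutoff procedure contains $\mathrm{BH}_\beta$, has $\Delta\le2L+2$, and has $\mathrm{FDR}\le\alpha$ for all super-uniform nulls.*

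## 6 Discussion

We have determined how the optimal sensitivity of FDR control depends on $n$. It is bounded in general, and it has order $\sqrt n$ for deterministic cutoff procedures. Several finer questions remain open.

**Dependence on $\varepsilon$.** The optimal sensitivity in the setting of Theorem 1 lies between $1/\varepsilon$ and $160/\varepsilon^2$. The quadratic term comes only from the reserve cars. Our constants are large, so the bounds are informative only for long lists of discoveries.

**The level for super-uniform nulls.** Theorem 2 loses a constant factor in the level. We do not know whether a deterministic procedure of bounded sensitivity can reduce this factor to $1-\varepsilon$.

**Monotonicity and dependence.** We make no monotonicity claim for the parking rule, and its FDR analysis uses independence. A monotone version would be a natural building block for the online algorithms of [13]. The case of positive dependence is also open.

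## References

[1] Y. Benjamini and Y. Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B*, 57:289–300, 1995.

[2] Y. Benjamini and D. Yekutieli. The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.*, 29:1165–1188, 2001.

[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] L. L. Chen, R. Szechtman and M. Seri. On the adversarial robustness of Benjamini Hochberg. arXiv:2501.03402, 2025.

[5] Z. Chi. On the performance of FDR control: constraints and a partial solution. *Ann. Statist.*, 35:1409–1431, 2007.

[6] C. Dwork, W. Su and L. Zhang. Differentially private false discovery rate control. *J. Privacy and Confidentiality*, 11(2), 2021.

[7] A. Gordon, G. Glazko, X. Qiu and A. Yakovlev. Control of the mean number of false discoveries, Bonferroni and stability of multiple testing. *Ann. Appl. Stat.*, 1:179–190, 2007.

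[8] A. G. Konheim and B. Weiss. An occupancy discipline and applications. *SIAM J. Appl. Math.*, 14:1266–1274, 1966.

[9] E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 40:837–842, 1934.

[10] A. Ramdas. The stable false discovery rate. arXiv:2611.19585, 2026.

[11] J. A. Soloff, D. Xiang and W. Fithian. The edge of discovery: controlling the local false discovery rate at the margin. *Ann. Statist.*, 52, 2024.

[12] J. D. Storey. A direct approach to false discovery rates. *J. R. Stat. Soc. B*, 64:479–498, 2002.

[13] T. Zrnic, D. L. Jiang, A. Ramdas and M. I. Jordan. The power of batching in multiple hypothesis testing. *AISTATS*, 2020. arXiv:1910.04968.

## A Stability in Prior Work

The instability of BH is well documented. Gordon et al. [7] found in simulations that its number of discoveries varies more than that of Bonferroni. Zrnic et al. [13] introduced $R^+$ and bounded the mFDR of BH by a stability ratio. Chen et al. [4] showed that one perturbed $p$-value can break its FDR control, using bins and shifted step-up counts like our slots and $k_1(\ell)$. Bounded sensitivity does not prevent that failure, since one planted zero under the global null gives an FDP of one. It does limit how many decisions the perturbation affects.

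Other work builds procedures that are stable in different senses. Ramdas [10] obtains continuity in the $p$-values by mixing BH over a band of levels, which yields fractional decisions. Dwork et al. [6] add noise to protect individual data records. Our main results concern deterministic binary decisions, the usual FDR, and an arbitrary change to one $p$-value. We know of no earlier procedure in this setting that contains BH at a fixed level and has sensitivity $o(n)$, and of no earlier lower bound for all cutoff procedures.

Several of our tools are borrowed. Setting a null $p$-value to zero is a standard device, used throughout [13]. Soloff et al. [11] bound the measure of the values at which a null is selected, under the same density condition as ours. Rejection regions away from zero appear in Chi [5], where the aim is power. The parking process is due to Konheim and Weiss [8], and Lemma 1 below is standard. The Lipschitz envelopes in Proposition 1 and Theorem 4 follow McShane [9].

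## B Properties of the Parking Rule

We call a pair $(f,\ell)$ *used* if it appears in Step 2 or Step 3, and we call $k_f(\ell)$ its *anchor*. The reserve cars start at the anchor of $(1,0)$. Let $T[j,k]$ be the number of cars starting at ranks $j,\dots,k$. A *run* is a maximal interval of occupied ranks.

**Lemma 1.** *For any collection of cars:*

- *(a) Rank $j$ is occupied if and only if $T[j,k]\ge k-j+1$ for some $k\ge j$. Some car starts at the top of each run.*
- *(b) An additional car frees no rank and occupies at most one more.*
- *(c) The number of occupied ranks is $\min_{0\le j\le n}(j+T[j+1,n])$.*

*Proof.* No car passes a rank that ends up free. If $j$ lies in a run with top $q$, the cars parked in $[j,q]$ therefore started in $[j,q]$. If $j$ is free, all cars starting in $[j,k]$ park in $[j+1,k]$. This proves (a), and shows that the order of the cars is irrelevant.

For (b), let the new car park last. Each term in (c) is an upper bound on the number of occupied ranks. Equality holds when $j+1$ is the lowest free rank, or at $j=n$ if no rank is free. ∎

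**Lemma 2.** *Let $U(x)=\{i:x_i\le K\}$.*

- *(a) We have $|U(x)|=K$ and $A(x)\subseteq U(x)$.*
- *(b) The ranks $1,\dots,k_2(0)$ are occupied. In particular, if $k$ hypotheses have slots at most $g_2(k)$, then they all belong to $A(x)$.*
- *(c) We have $|A(x)|\ge md$ and $|A(x)|\ge\min(c,K)$.*
- *(d) If $x$ and $x'$ differ only at an index outside $U(x)\cup U(x')$, then $A(x)=A(x')$.*

*Proof.* By maximality of $k_f(0)$, the first $k_f(0)$ ranks are exactly the hypotheses with $x_i\le g_f(k_f(0))$. In particular, $U(x)$ consists of the first $K$ ranks.

The anchors of family 1 are at most $K$. A positive anchor $k$ of family 2 satisfies
$$x_{(k)}\le k+d-\lfloor k/m\rfloor. \tag{1}$$
If $k\ge md$, this gives $x_{(k)}\le k$, so $k\le K$. Otherwise $k<md\le k_1(-d)\le K$. Thus all anchors are at most $K$, which proves (a).

If $k\ge m(2d+1)$ in (1), then $k_1(-d-1)\ge k\ge m(d+1)$, contradicting the definition of $d$. Hence $k_2(d)<m(2d+1)$. Family 2 starts $2m(d+1)>k_2(d)$ cars in $[k_2(0),k_2(d)]$, so Lemma 1(a) gives (b).

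Family 1 starts at least $md$ cars at ranks that are at least $md$, and the reserve starts $c$ cars at $K$. So (c) follows from Lemma 1(c).

In (d), the $K$ members of $U(x)$ keep their slots in $x'$, so $K'\ge K$. By symmetry $K'=K$, and the first $K$ ranks agree. These ranks determine $d$. Since every anchor is at most $K$, they also determine all the anchors. ∎

**Lemma 3** (Sensitivity)**.** *Changing one entry of $x$ changes $A(x)$ in at most $D_m$ elements. Changing an entry from $\infty$ to a finite value increases $d$ by zero or one.*

*Proof.* First suppose that $x_i=\infty$ is changed to a finite value, and that $i$ has rank $j$ in the new array $x'$. Primes denote quantities computed from $x'$. We claim that
$$k'_f(\ell)=\begin{cases}k_f(\ell)&\text{if }k_f'(\ell)<j,\\ k_f(\ell+1)+1&\text{if }k'_f(\ell)\ge j.\end{cases}\tag{2}$$

Say that rank $k$ *passes at shift $\ell$* if $x_{(k)}\le g_f(k+\ell)$. For $k\ge j$ we have $x'_{(k+1)}=x_{(k)}$. So rank $k+1$ passes at shift $\ell$ in $x'$ exactly when rank $k$ passes at shift $\ell+1$ in $x$. This proves (2) when $k'_f(\ell)>j$.

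Otherwise, no rank $k\ge j$ passes in $x$ at shift $\ell+1$, and hence none passes at shift $\ell$. If $k_f'(\ell)<j$, then (2) holds because the first $j-1$ ranks agree. If $k'_f(\ell)=j$, then either $j=1$ or $x_{(j-1)}\le x'_{(j)}\le g_f(j+\ell)$. In both cases $k_f(\ell+1)=j-1$, which proves (2).

Since $x'_{(k)}\le x_{(k)}$ for all $k$, we have $d'\ge d$. If $d'\ge1$, then (2) gives
$$k_1(-d'+1)\ge k_1'(-d')-1\ge m(d'-1).$$
Hence $d'\le d+1$.

Let $A^\circ$ denote the output without the reserve cars. In the process for $x'$, close the parking space of $i$, so that cars reaching it continue downward. This amounts to parking an extra car there first and then deleting $i$ from the output. It therefore changes $A^\circ(x')$ in at most two elements.

By (2), what remains is a parking process on the ranks of $x$, in which the cars of $(f,\ell)$ start at $k_f(\sigma_f(\ell))$, where
$$\sigma_f(\ell)=\ell+\mathbf 1\{k'_f(\ell)\ge j\}.$$
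The map $\sigma_f$ is strictly increasing. For family 1, it sends the used shifts to all but one element of $\{-d',\dots,1\}$. For family 2, it sends them to all but one element of $\{0,\dots,d'+1\}$. In each family, this image differs from the set of shifts used by $x$ in at most three elements.

So the two processes differ by adding or removing at most $3m+6m$ cars. Lemma 1(b) gives
$$|A^\circ(x)\,\triangle\,A^\circ(x')|\le9m+2.$$
A general change of one entry consists of two such steps, passing through $\infty$. At each of its two endpoints, $A$ differs from $A^\circ$ in at most $c$ elements. The total is at most $2(9m+2)+2c=D_m$. ∎

The next lemma is the basis of both FDR bounds. It says that the slots at which a new hypothesis would be rejected are barely more numerous than the rejections.

**Lemma 4** (Hallucination)**.** *Let $x$ have positive entries, at least one of them infinite. There is a finite set $S(x)$ of positive integers, depending only on the order statistics of $x$, with the following property. Take any $i$ with $x_i=\infty$, let $x^y$ be the array with $x_i$ replaced by $y$, and let $R^y=|A(x^y)|$. Then*
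$$|S(x)|\le(1+2/m)R^0,$$
*and for every $y\ge1$,*
$$i\in A(x^y)\quad\Longrightarrow\quad y\in S(x)\ \text{ and }\ |S(x)|\le\kappa_mR^y .$$

*Proof.* Put $z=x^0$. Its order statistics are $0,x_{(1)},\dots,x_{(n-1)}$. Superscripts $0$ and $y$ indicate quantities computed from $z$ and $x^y$.

For each run $\{p+1,\dots,q\}$ of $z$, let $t$ be the largest value of $g_f(q+\ell)$ over the used pairs $(f,\ell)$ anchored at $q$. Such a pair exists by Lemma 1(a), and $z_{(q)}\le t$. Associate with the run the set of integers
$$J=\{y\ge1:z_{(p+1)}\le y\le t\}.$$
Let $S(x)$ be the union of these sets over all runs.

*Step 1: the size of $S(x)$.* In this step all quantities refer to $z$. Fix a run, and let $(f,\ell)$ attain $t$. Let $\ell'$ be the smallest used shift of family $f$ whose anchor exceeds $p$. We claim that
$$|J|\le(q-p)+(\ell-\ell').\tag{3}$$

If $p=0$, then $|J|\le t\le q+\ell$. For $f=1$, this gives (3) because $\ell\le0$. For $f=2$, we have $k_2(0)\ge1$ because $z_{(1)}=0$. Hence $\ell'=0$, and (3) again follows.

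If $p\ge1$, then rank $p$ is free, so $k_2(0)<p$ by Lemma 2(b). We check that $k_f(\ell'-1)\le p$. If the shift $\ell'-1$ is used, this follows from the choice of $\ell'$. There are two other cases.

- If $f=2$ and $\ell'=0$, then $k_2(-1)\le k_2(0)<p$.
- If $f=1$ and $\ell'=-d$, put $k=k_1(-d-1)$. Then $k<m(d+1)$. So either $k=0$ or $z_{(k)}\le k-d-1\le g_2(k)$, and hence $k\le k_2(0)<p$.

Thus rank $p+1$ fails at shift $\ell'-1$, which means that $z_{(p+1)}>g_f(p+\ell')$. It follows that $|J|\le g_f(q+\ell)-g_f(p+\ell')$. The increments of $g_f$ are zero or one, so (3) holds.

All shifts in $[\ell',\ell]$ are anchored in the run. Within a family, different runs therefore give disjoint intervals of shifts, and their lengths $\ell-\ell'$ sum to at most $d$. Summing (3) and using Lemma 2(c), we get
$$|S(x)|\le R^0+2d\le(1+2/m)R^0 .$$

*Step 2: a rejected slot lies in $S(x)$.* Suppose that $i\in A(x^y)$, and let $j$ be its rank in $x^y$. Then $z_{(k)}=x^y_{(k)}$ for $k>j$, and $z_{(k)}\le x^y_{(k)}$ for all $k$. Consequently,
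$$k^y_f(\ell)\ge j\quad\Longrightarrow\quad k^0_f(\ell)=k^y_f(\ell).\tag{4}$$
The comparison of order statistics also gives $d^y\le d^0$. Lemma 3, applied to $x$, gives $d^0\le d^y+1$.

So every car of $x^y$ that starts at a rank at least $j$ is present in $z$ at the same rank. By Lemma 1(a), every rank at least $j$ that is occupied for $x^y$ is also occupied for $z$. In particular, $j$ lies in some run $\{p+1,\dots,q\}$ of $z$, and $y\ge z_{(j)}\ge z_{(p+1)}$.

If $j<q$, then $y\le z_{(q)}\le t$. If $j=q$, then $j$ is also the top of a run of $x^y$, so it is the anchor of a pair $(f,\ell)$ used by $x^y$. By (4), this pair is anchored at $q$ in $z$. Hence $y\le g_f(q+\ell)\le t$. In both cases $y\in S(x)$.

*Step 3: comparison of the counts.* We continue to assume that $i\in A(x^y)$. Then $j\le K^y$, so (4) gives $K^0=K^y$. Also $z_{(k)}\ge x^y_{(k-1)}$ for $k\ge2$, which implies
$$k^0_f(\ell)\le k^y_f(\ell+1)+1 .$$

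Match the cars of $(f,\ell)$ in $z$ with those of $(f,\ell+1)$ in $x^y$, whenever the latter pair is used. Match the two reserves with each other. Since $d^0\le d^y+1$, the unmatched cars of $z$ come from one shift of family 1 and at most two shifts of family 2. There are at most $5m$ of them. Each matched car of $z$ starts at most one rank above its partner. Lemma 1(c) therefore gives
$$R^0\le R^y+5m+1 .$$

If $K^y\le c$, then $R^0=R^y=K^y$ by Lemma 2. Otherwise $R^y\ge c=m(5m+1)$. In both cases $R^0\le(1+1/m)R^y$. Together with Step 1, this gives $|S(x)|\le\kappa_mR^y$. ∎

## C Proof of Theorem 1

We have $m\ge3$ and $m+1<4/\varepsilon\le m+2$. Each $p$-value determines only its own slot, so Lemma 3 gives
$$\Delta\le D_m<10(m+1)^2<160/\varepsilon^2.$$

The $K$ members of $U(x)$ have $p$-values at most $aK/n$. Hence $\mathcal R\subseteq U(x)\subseteq\mathrm{BH}_a\subseteq\mathrm{BH}_\alpha$.

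Put $\beta=(1-1/m)a$. If $\mathrm{BH}_\beta$ has $k\ge1$ members, their slots are at most $\lceil(1-1/m)k\rceil=g_2(k)$. By Lemma 2(b), they are all rejected. The lower inclusion follows, because
$$\frac\beta\alpha=\frac{m(m-1)}{(m+1)(m+2)}\ge1-\frac4{m+2}\ge1-\varepsilon .$$

Now fix a null $i$ and condition on the other $p$-values. Let $x^{-i}$ be the array with $x_i$ replaced by $\infty$, and put $S=S(x^{-i})$. By the density condition, $x_i$ takes each finite value with probability at most $a/n$. If $S$ is empty, $i$ is never rejected. Otherwise, Lemma 4 gives
$$\mathbb E\left[\frac{\mathbf 1\{i\in\mathcal R\}}{R\vee1}\,\middle|\,(P_j)_{j\ne i}\right]\le\sum_{y\in S}\frac an\cdot\frac{\kappa_m}{|S|}=\frac\alpha n .$$
Summing over the nulls completes the proof. ∎

### C.1 Proof of Corollary 1

By Lemma 2(d), resampling $P_i$ changes $\mathcal R$ only if $i\in U$ before or after resampling. This event has probability at most $2\,\mathbb P\{i\in\mathrm{BH}_\alpha\}$, and on it $|\mathcal R\cap I|$ changes by at most $D_m$. The Efron–Stein inequality gives the first claim.

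For a null $i$, Lemmas 4 and 3 give $|S(x^{-i})|\le\kappa_m(R+D_m)$. Hence
$$\mathbb P\{i\in\mathcal R\}\le\frac an\,\mathbb E|S(x^{-i})|\le\frac\alpha n\big(\mathbb E[R]+D_m\big).$$
Summing over the nulls gives the second claim. ∎

## D Proof of Theorem 2

The sensitivity bound is Lemma 3.

If $x_i\le K$ is a label at depth $h$, then $P_i\le a/b_h\le a2^h/n\le aK/n$. So $\mathcal R\subseteq U(x)\subseteq\mathrm{BH}_\alpha$, as before.

For the lower inclusion, suppose that $P_i\le\beta k/n$ with $k\in[n]$. Then $x_i$ is a finite label, at some depth $h$. If $h=0$, then $x_i=1\le g_2(k)$. If $h\ge1$, then $P_i>a/b_{h-1}$, and so
$$\frac n{2^{h-1}}>b_{h-1}-1>\frac{an}{\beta k}-1\ge\frac nk\Big(\frac a\beta-1\Big)=\frac nk\cdot\frac{4m}{m-1}.$$
Hence $x_i<2^{h+1}<(1-1/m)k\le g_2(k)$. Lemma 2(b) now gives $\mathrm{BH}_\beta\subseteq\mathcal R$.

For the FDR, we use two consequences of super-uniformity:
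$$\sum_{i\in\mathcal H^0}\mathbb P\{x_i=y\}\le a\ \text{ for each finite }y,\qquad \mathbb P\{x_i=\infty\}\ge1-a\ \text{ for }i\in\mathcal H^0.\tag{5}$$
The first holds because a label at depth $h$ is available to at most $b_h$ hypotheses, and each of them needs $P_i\le a/b_h$.

Let $\varphi(x,y)=\kappa_m/|S(x)|$ if $x$ has an infinite entry and $y\in S(x)$, and let $\varphi(x,y)=0$ otherwise. Then $\sum_y\varphi(x,y)\le\kappa_m$. For a null $i$, Lemma 4 and independence give
$$\mathbb E\left[\frac{\mathbf 1\{i\in\mathcal R\}}{R\vee1}\right]\le\sum_{y<\infty}\mathbb P\{x_i=y\}\,\mathbb E[\varphi(x^{-i},y)] .$$
On the event $\{x_i=\infty\}$ we have $x^{-i}=x$. Using independence again,
$$\mathbb E[\varphi(x^{-i},y)]=\frac{\mathbb E[\varphi(x,y)\mathbf 1\{x_i=\infty\}]}{\mathbb P\{x_i=\infty\}}\le\frac{\mathbb E[\varphi(x,y)]}{1-a}.$$
The right-hand side does not depend on $i$. Summing over the nulls and applying (5), we obtain
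$$\mathrm{FDR}\le\frac a{1-a}\,\mathbb E\Big[\sum_y\varphi(x,y)\Big]\le\frac{a\kappa_m}{1-a}=\alpha .\qquad∎$$

## E Proof of Theorem 3

Let $v=\beta n/10$ and $Z=\min(R,v)/v$. For $j=0,\dots,\lceil n/2\rceil$, consider the model in which the first $j$ hypotheses are non-null with $p$-value $\beta/2$, and the others are uniform nulls. Let $\mathbb P_j$ be the law of the $p$-values in this model.

The number of null $p$-values below $\beta/2$ is binomial, with mean at least $\lfloor n/2\rfloor\beta/2\ge2v$. By the Chernoff bound, it is less than $v$ with probability at most $e^{-v/4}<0.1$. If it is at least $v$ and $0<R<v$, then a cutoff procedure rejects only nulls. FDR control therefore implies
$$\mathbb P_j\{0<Z<1\}\le\alpha+0.1\le0.6 .\tag{6}$$

Under $\mathbb P_0$, we have $\mathbb E[Z]\le\mathbb P_0\{R>0\}\le1/2$. Under $\mathbb P_{\lceil n/2\rceil}$, we have $R\ge R_\beta\ge n/2$, so $Z=1$. Hence $\mathbb E[Z]=1/2$ under some mixture of two consecutive laws $\mathbb P_j$ and $\mathbb P_{j+1}$.

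These two laws differ in one coordinate, so the mixture still has independent coordinates. Declaring its first $j+1$ hypotheses non-null makes it a model with uniform nulls. It inherits (6), and therefore
$$\operatorname{Var}Z=\frac14-\mathbb E[Z(1-Z)]\ge\frac14-\frac{0.6}4=\frac1{10}.$$
Truncation does not increase variance, so $\operatorname{Var}R\ge v^2/10\ge(\beta n/32)^2$. For a deterministic procedure, $\operatorname{Var}R\le n\Delta_\#^2/4$, which gives the second claim. ∎

## F Proof of Theorem 4

We have $\rho\ge\Phi(R_\beta)=R_\beta$, and both $\rho$ and $R_\beta$ are non-increasing in each $p$-value. So the procedure is monotone and contains $\mathrm{BH}_\beta$.

One $p$-value changes $\rho$ by at most $L+1$. If the two values of $\rho$ are both at least $L$, the count changes by at most $L+1$. Otherwise both counts lie in $[0,2L]$. For a fixed count, changing one $p$-value alters the set of smallest $p$-values in at most two elements. Hence $\Delta\le2L+2$.

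Put $\eta=(\alpha-\beta)/3$, so that $L\ge8\sqrt n/\eta^2$. The event $\{R=R_\beta\}$ contributes at most $\beta$ to the FDR, so we work on its complement. There $R=\rho\ge L$. Let $s^*$ be the smallest maximizer of $\Phi$. We have $N(s^*)<s^*$, since otherwise $\rho=N(s^*)\le R_\beta$.

Let $V(s)$ count the nulls with $P_i\le\beta s/n$, and let $F(s)=\mathbb E[V(s)]$. Since $R\le N(s^*)$, we have $\mathrm{FDP}\le V(s^*)/\rho$.

Let $s_1$ be the largest $s$ with $F(s)<\eta L$. The event $\{s^*\le s_1\}$ contributes at most $F(s_1)/L\le\eta$. Divide the remaining values of $s$ into the classes
$$J_v=\{s:v\le F(s)<2v\},\qquad v=\eta L,\ 2\eta L,\ 4\eta L,\dots$$
A class is nonempty only if $v\le n/2$. If $s^*\in J_v$ and $\mathrm{FDP}>\eta$, then one of the following events occurs:

- $E_v$: we have $V(\max J_v)>4v$.
- $E'_v$: the value $M=\max_{s\in J_v}\Phi(s)$ lies in $[L,4v/\eta)$, and is attained at some $s$ with $N(s)<s$.

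By Chebyshev's inequality, $\mathbb P(E_v)\le1/(2v)$.

To bound $\mathbb P(E'_v)$, put $u=\beta\min J_v/n$. For a null $i$, let $q_i=\mathbb P\{P_i\le u\}$, so that $q_i\le1/2\le\mathbb P\{P_i>\beta\}$. We may therefore generate $P_i$ as follows. With probability $2q_i$, mark it, and toss a fair coin to choose between its law given $P_i\le u$ (heads) and its law given $P_i>\beta$ (tails). Otherwise, draw it from the remaining part of its law.

The number $B$ of marked nulls has mean $\mu\ge2v$. Condition on the marks and on all unmarked $p$-values, including the non-nulls. For every $s\in J_v$, the count $N(s)$ is then a fixed number plus $H$, where $H\sim\mathrm{Bin}(B,1/2)$ is the number of heads.

The value $M$ is non-decreasing in $H$. If $E'_v$ holds at some value of $H$, increasing $H$ by one raises $M$ by at least $L+1$. So $E'_v$ holds for at most $4v/(\eta L)$ values of $H$. Each value has conditional probability at most $(B+1)^{-1/2}$. Moreover,
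$$\mathbb E\Big[\frac1{B+1}\Big]=\int_0^1\mathbb E[w^B]\,dw\le\int_0^1e^{-\mu(1-w)}\,dw\le\frac1{2v}.$$
By Jensen's inequality, $\mathbb P(E'_v)\le2\sqrt{2v}/(\eta L)$. Summing the two geometric series over $\eta L\le v\le n/2$ gives
$$\mathrm{FDR}\le\beta+2\eta+\frac{1+7\sqrt n}{\eta L}\le\beta+3\eta=\alpha .\qquad∎$$

## G Proof of Proposition 1

*Necessity.* Fix $\lambda>\max\{1,(1-1/L)/\beta\}$ and $0<u<\min\{\beta,1/\lambda\}$. Let each hypothesis be non-null independently with probability $\pi=(\lambda-1)u/(1-u)$. Draw non-null $p$-values uniformly from $[0,u]$, and null $p$-values uniformly from $[0,1]$. Then $\mathbb P\{P_i\le u\}=\lambda u$.

Given all the $p$-values, each hypothesis is null with probability at least $(1-\pi)/\lambda$. Averaging the FDR guarantee over the set of nulls gives
$$\alpha\ge\frac{1-\pi}{\lambda}\,\mathbb P\{R>0\}.$$

Let $N$ count the $p$-values that are at most $u$, and put $k=\lceil nu/\beta\rceil\le n$. Setting $(k-N)_+$ of the other $p$-values to zero makes $R_\beta\ge k$. Hence $R\ge k-L(k-N)_+$, which is positive when $N>(1-1/L)k$. By the choice of $\lambda$, this has probability tending to one as $n\to\infty$.

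Thus $\alpha\ge(1-\pi)/\lambda$, and letting $u\to0$ gives $\lambda\ge1/\alpha$. This holds for every $\lambda>\max\{1,(1-1/L)/\beta\}$. Since $1/\alpha>1$, we conclude that $(1-1/L)/\beta\ge1/\alpha$.

*Sufficiency.* Let $\operatorname{dist}$ denote Hamming distance, and define
$$r(\mathbf P)=\max_{\mathbf P'}\big[R_\beta(\mathbf P')-L\operatorname{dist}(\mathbf P,\mathbf P')\big].$$
Then $r\ge R_\beta$, and one $p$-value changes $r$ by at most $L$.

Suppose that $r=k-Le>0$, where $k=R_\beta(\mathbf P')$ and $e=\operatorname{dist}(\mathbf P,\mathbf P')$. At least $k-e$ entries of $\mathbf P$ are at most
$$\beta k/n\le\alpha(k-k/L)/n\le\alpha(k-e)/n.$$
Hence $R_\alpha\ge k-e\ge r$.

Reject a uniformly random subset of $\mathrm{BH}_\alpha$ of size $r$. Given $\mathbf P$, the expected FDP of this subset is at most the FDP of $\mathrm{BH}_\alpha$. Therefore $\mathrm{FDR}\le\alpha$. ∎
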